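# When Two Penalties Beat One: A Sharp Threshold for Convex Reduced-rank Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse reduced-rank linear discriminant analysis can be fitted by a convex program that combines a group lasso and a nuclear norm. For matrix recovery from random measurements, such a sum is known to be no better in order than the better of its two terms. We show that the answer is different for the discriminant subspace. Consider $n$ observations, $K$ classes, $p\asymp n$ variables of which $s$ are relevant, identity covariance, and one discriminant direction of strength $\sigma$. If $\sigma^2>\lim p/n$, the program attains the squared error $s\log p/n$, even where each penalty alone is inconsistent for every tuning. If $\sigma^2<\lim p/n$, it needs $n\gg sK$, as the group lasso does. When $n\gg sK$, its best worst-case squared error is $\{(1-\sigma\sqrt{n/p})_+^2+o(1)\}sK/(n\sigma^2)$. The upper bound above the threshold extends to every rank and, with a weighted nuclear norm and $p<n$, to general covariance matrices.

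*Key words and phrases:* Discriminant subspace, group lasso, nuclear norm, phase transition.

## 1 Introduction

In multi-class linear discriminant analysis, the Bayes rule depends on the predictors only through their projection onto the discriminant subspace. With many variables and many classes, this subspace may involve few variables and have a dimension $d$ far below $K-1$. Mai, Yang and Zou (2019) exploited sparsity with a group lasso penalty. Zeng, Zhang and Mai (2023) added a nuclear norm to exploit low rank, and called the resulting method LSLDA. Zeng, Mai and Zhang (2024) used the same pair of penalties for sufficient dimension reduction.

What does the nuclear norm contribute to the accuracy of the estimated subspace? The existing theory does not say. For fixed $K$, Zeng, Zhang and Mai (2023) bound the squared subspace distance by a multiple of
$$\max\{(\|B\|_{2,1}+\|B\|_\star)^2,4K\}\sqrt{\log p/n},$$
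where $B$ is the matrix of discriminant coefficients. They require the nuclear norm weight $\lambda_2$ to be at most the group lasso weight $\lambda_1$, and their bound is unchanged as $\lambda_2\to0$. Bing, Li and Wegkamp (2026) allow $K$ to grow, but analyze sparse and reduced-rank estimators separately.

General results on sums of norms suggest that little is gained. Oymak et al. (2015) proved that a combination of norms needs, up to a constant, as many random measurements as the best single norm; see also Kliesch, Szarek and Jung (2019). Rates that use both structures have therefore been sought through rank constraints (Bunea, She and Wegkamp 2012), multi-stage algorithms (Ma, Ma and Sun 2020), or atomic norms that are hard to compute (Richard, Obozinski and Vert 2014). The closest positive results are those of Doan and Vavasis (2013) and Chen and Xu (2016), who locate planted submatrices with nuclear norm programs. Exact asymptotics for matrix-valued convex estimators are available when the number of columns is fixed (Ghane, Malik and Hassibi 2026).

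The negative results concern the whole matrix, whereas a subspace is unaffected when singular values are shrunk. One can therefore take $\lambda_2$ as large as the spectral norm of the noise. The nuclear norm then absorbs the noise in $K-1-d$ of the class contrasts, and the group lasso has only $d$ contrasts left to handle. We obtain three results.

First, once the signal exceeds the spectral norm of the noise, every minimizer has rank exactly $d$, and its column space converges at a rate free of $K$. Second, this threshold is sharp, and neither penalty achieves the rate alone. The lower bounds hold simultaneously over all tuning parameters. Third, below the threshold we find the exact factor by which the nuclear norm reduces the error. To our knowledge, none of these results was previously available for this pair of penalties.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

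## 2 The doubly penalized estimator

### 2.1 The discriminant subspace

For a matrix $\Theta$, let $\Theta_j$ be its $j$th row, $\Theta_J$ the submatrix of rows in $J$, and $\sigma_k(\Theta)$ its $k$th singular value. Write $\|\Theta\|_{2,1}=\sum_j\|\Theta_j\|$ and $\|\Theta\|_{2,\infty}=\max_j\|\Theta_j\|$. The Euclidean and spectral norms are $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_\star$.

Assume that $X\mid(Y=k)\sim N(\mu_k,\Sigma)$ in $\mathbb R^p$, $p\ge2$, for $k=1,\ldots,K$. We condition on the class sizes $n_k\ge1$ and put $\pi_k=n_k/n$ and $\mu=\sum_k\pi_k\mu_k$. Define
$$U=\{\pi_1^{1/2}(\mu_1-\mu),\ldots,\pi_K^{1/2}(\mu_K-\mu)\},\qquad B=\Sigma^{-1}U.$$
The discriminant subspace $\mathcal S=\mathrm{span}(B)$ has dimension $d\geq1$ and an orthonormal basis $\beta$. The rows of $B$ vanish outside a set $T$ of size $s$. For another orthonormal $p\times d$ matrix $\widehat\beta$, let
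$$D^2(\beta,\widehat\beta)=\|\beta\beta^\top-\widehat\beta\widehat\beta^\top\|_F^2/(2d).$$

### 2.2 The convex formulation

Let $\widehat U$ be the sample version of $U$, and let $\widehat\Sigma$ be the within-class covariance matrix with divisor $N=n-K$. For $\lambda_1,\lambda_2\ge0$, not both zero, let $\widehat B$ minimize
$$F(\Theta)=\tfrac12\mathrm{tr}(\Theta^\top\widehat\Sigma\Theta)-\mathrm{tr}(\Theta^\top\widehat U)+\lambda_1\|\Theta\|_{2,1}+\lambda_2\|\Omega^{1/2}\Theta\|_\star.\tag{2.1}$$
The choice $\Omega=I_p$ is LSLDA, since using the divisor $n$ only rescales $\widehat B$.

We also consider $\Omega=\widehat\Sigma$, which is analogous to penalizing the nuclear norm of the fitted values in regression (Chen, Dong and Chan 2013). The reason is that a large unweighted penalty can rotate the subspace. For $d=1$, $\lambda_1=0$ and $\Omega=I_p$, a nonzero population minimizer has direction $(t\Sigma+\lambda_2I_p)^{-1}\Sigma\beta$ for some $t>0$. This is parallel to $\beta$ only if $\beta$ is an eigenvector of $\Sigma$.

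## 3 Theoretical properties

### 3.1 A rate free of the number of classes

Fix $M>1$. We define a signal level $\sigma$ and a noise level $\tau$ in two cases.

- **Case (a).** $\Omega=I_p$ and $\Sigma\mathcal S=\mathcal S$. Put $\sigma=\sigma_d(U)$ and $\tau^2=\mathrm{tr}(\Sigma)/n$.
- **Case (b).** $\Omega=\widehat\Sigma$ and $p\le(1-1/M)n$. Put $\sigma=\sigma_d(\Sigma^{-1/2}U)$ and $\tau^2=p/(n-p)$.

We make two assumptions.

(A1) (Bounded eigenvalues) The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

(A2) (Comparable directions) $\sigma\ge1/M$ and $\|U\|\le M\sigma$.

Classes may be unbalanced, and some of them may coincide.

**Theorem 1.** *Assume (A1) and (A2) in case (a) or (b), and let $0<\delta<1/2$. There are constants $c,C_0,C>0$, depending only on $M$ and $\delta$, with the following property. Suppose that $K+s(d+\log p)\le cn$ and*
$$\lambda_1=C_0\sigma\sqrt{(d+\log p)/n},\qquad \tau+\delta\sigma\le\lambda_2\le(1-\delta)\sigma.$$
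*Then, with probability at least $1-C/p$, a minimizer of (2.1) exists, every minimizer has rank $d$, and an orthonormal basis $\widehat\beta$ of its column space satisfies*
$$D^2(\beta,\widehat\beta)\le C\,\frac{s(d+\log p)}{dn}.$$

No thresholding of singular values is needed. Case (a) allows $p\gg n$ when $\sigma$ is large. For example, with $\Sigma=I_p$ and equally sized classes whose means have unit spacing on a line, $\sigma^2=(K^2-1)/12$, so $p$ may be of order $nK^2$.

The matrix $\widehat B$ is heavily shrunk, but the shrinkage can be undone.

**Corollary 1.** *In Theorem 1, assume case (b), or case (a) with $\Sigma=I_p$. Define $\widetilde B$ so that $\Omega^{1/2}\widetilde B$ results from adding $\lambda_2$ to each nonzero singular value of $\Omega^{1/2}\widehat B$. With the same probability,*
$$\|\widetilde B-B\|_F^2\le C\{\sigma^2s(d+\log p)+dK\}/n.$$

For bounded $\sigma$, this is the joint sparse and low-rank rate, obtained from one convex program without refitting.

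### 3.2 The threshold and the exact error

For matching lower bounds we work in the following regime.

(A3) (Proportional regime) $\Omega=\Sigma=I_p$ and $U=\sigma uv^\top$, where $u$ and $v$ are unit vectors, $u$ has at most $s$ nonzero entries, and $\sigma>0$ is fixed. As $n\to\infty$,
$$p/n\to\gamma\in(0,\infty),\qquad s\to\infty,\qquad K/\log p\to\infty,\qquad (s+K)\log p=o(n).$$

The estimator still uses $\widehat\Sigma$, which is singular when $\gamma>1$.

Let $D_{\rm both}$ be the infimum of $D(u,\widehat\beta)$ over all $(\lambda_1,\lambda_2)$, all nonzero minimizers of (2.1), and all of their leading left singular vectors $\widehat\beta$. Define $D_{\rm grp}$ and $D_{\rm nuc}$ in the same way under the restrictions $\lambda_2=0$ and $\lambda_1=0$, respectively. An empty infimum is one. These infima allow the tuning to depend on both the data and the truth, so lower bounds on them apply to cross-validation.

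For fixed $0<\rho\le1/2$, let $u^\rho$ have first entry $\sqrt{1-\rho^2}$, then $s-1$ entries equal to $\rho/\sqrt{s-1}$, and zeros elsewhere.

**Theorem 2.** *Under (A3), there are constants $c,C>0$ such that the following hold with probability tending to one.*

*(i) If $\sigma^2>\gamma$, then $D_{\rm both}^2\le Cs\log p/n$ for every sequence of vectors $u$.*

*(ii) If $\sigma^2<\gamma$ and $u=u^\rho$, then $D_{\rm both}^2\ge c\min(1,sK/n)$.*

*(iii) For any $\sigma$, if $u=u^\rho$, then $D_{\rm grp}^2\ge c\min(1,sK/n)$ and $D_{\rm nuc}^2\ge c$.*

Part (i) follows from Theorem 1 with $\lambda_2=(\sigma+\sqrt\gamma)/2$. Its rate is minimax when $\log(p/s)\asymp\log p$. Indeed, if $\mu$, $v$ and $\Sigma$ are known, the sufficient statistic is $\widehat Uv\sim N(\sigma u,I_p/n)$. Fano's inequality with the usual packing of sparse unit vectors (Vu and Lei 2012) then gives the lower bound $cs\log(p/s)/n$.

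For illustration, take $p=n$ and $s\asymp K\asymp n^{2/3}$. Each penalty alone is inconsistent. Their sum has squared error $O(n^{-1/3}\log n)$ if $\sigma>1$, and is inconsistent if $\sigma<1$.

**Theorem 3.** *Assume (A3) and $sK=o(n)$. Put $\kappa_{\rm grp}=1$ and $\kappa_{\rm both}=(1-\sigma/\sqrt\gamma)_+^2$. For $\bullet\in\{{\rm grp},{\rm both}\}$,*
$$\frac{n\sigma^2}{sK}D_\bullet^2\le\kappa_\bullet+o_P(1)\quad\text{for every sequence of vectors }u,$$
$$\frac{n\sigma^2}{sK}D_\bullet^2\ge(1-\rho^2)\kappa_\bullet-o_P(1)\quad\text{for }u=u^\rho.$$
*The upper bound is approached by nonrandom tuning parameters that do not depend on $u$.*

Since $\rho$ is arbitrary, the nuclear norm multiplies the asymptotic worst-case squared error by exactly $(1-\sigma/\sqrt\gamma)_+^2$. The proof also shows that the lower bounds for $D_{\rm grp}$ hold over the whole range $\lambda_2\le\lambda_1$. The gain therefore occurs outside the range covered by the earlier theory.

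## 4 Discussion

A sum of two norms can be polynomially more accurate than either norm when the target is a subspace. To obtain this gain, the tuning grid should contain values of $\lambda_2$ comparable to the signal. The validation criterion should also ignore the scale of $\widehat B$, as the reduce-and-refit scheme of Zeng, Zhang and Mai (2023) does.

The threshold is a property of the program (2.1), and we do not claim that it limits other estimators. Our lower bounds cover $d=1$, $\Sigma=I_p$ and $p\asymp n$. We have not proved them for $p/n\to\infty$ or for the weighted penalty. The boundary case $\sigma^2=\gamma$ with $sK\gtrsim n$ also remains open.

# Supplementary Materials

Constants $c$ and $C$ may change from line to line, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

## S1 Auxiliary lemmas

**Lemma 1.** *We may replace the $K$ columns in (2.1) by $m=K-1$ columns and assume that $\widehat U=U+Z$ and $\widehat\Sigma=\mathbb X^\top\mathbb X$. Here $Z$ has independent $N(0,\Sigma/n)$ columns, $\mathbb X$ has $N$ independent $N(0,\Sigma/N)$ rows, and $Z$ and $\mathbb X$ are independent.*

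*Proof.* Let $e=(\pi_1^{1/2},\ldots,\pi_K^{1/2})^\top$. Then $Ue=0$ and $\widehat U-U=\widetilde Z(I-ee^\top)$, where the columns $\pi_k^{1/2}(\bar X_k-\mu_k)$ of $\widetilde Z$ are independent $N(0,\Sigma/n)$. If $\Theta e\ne0$, replacing $\Theta$ by $\Theta(I-ee^\top)$ strictly decreases $F$. We may therefore multiply all matrices on the right by an orthonormal basis of $e^\perp$. The statement about $\widehat\Sigma$ is Cochran's theorem. □

The next lemma collects standard results (Davidson and Szarek 2001, Vershynin 2018).

**Lemma 2.** *Let $r>0$.*

*(i) If $\Gamma$ has $k$ independent $N(0,\Upsilon)$ columns, then $\|\Gamma\|\le\sqrt{\mathrm{tr}\Upsilon}+\|\Upsilon\|^{1/2}(\sqrt k+r)$ with probability at least $1-e^{-r^2/2}$. With the same probability, the smallest singular value of an $N\times k$ standard Gaussian matrix is at least $\sqrt N-\sqrt k-r$.*

*(ii) An $L$-Lipschitz function of a standard Gaussian vector is within $Lr$ of its mean with probability at least $1-2e^{-r^2/2}$.*

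*(iii) Under (A1), for fixed unit vectors $x,y$ and $r\le N$, we have $|x^\top(\widehat\Sigma-\Sigma)y|\le CM\sqrt{r/N}$ with probability at least $1-2e^{-r}$.*

*(iv) The expected supremum of a centered Gaussian process is at most $C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the covering number in its canonical metric.*

Recall also that the subgradients of $\|\cdot\|_\star$ at a matrix with compact singular value decomposition $\Gamma\Lambda V^\top$ are
$$\Gamma V^\top+W_0,\qquad \Gamma^\top W_0=0,\quad W_0V=0,\quad\|W_0\|\le1.\tag{S1.1}$$

**Lemma 3.** *Let $B^*$ vanish outside the rows in $T$, and let $\lambda_1>0$ and $0<\eta<1$. Suppose that $\widehat U-\widehat\Sigma B^*=\Xi+E$, where $\Xi$ is a subgradient of $\lambda_2\|\Omega^{1/2}\cdot\|_\star$ at $B^*$ and $\|E\|_{2,\infty}\le(1-\eta)\lambda_1$. Suppose also that $\langle\Delta,\widehat\Sigma\Delta\rangle\ge\|\Delta\|_F^2/(2M)$ whenever*
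$$\|\Delta\|_{2,1}\le(2/\eta)\sqrt s\,\|\Delta\|_F.\tag{S1.2}$$
*Then $F$ has a minimizer. For every minimizer, $\Delta=\widehat B-B^*$ satisfies (S1.2) and $\|\Delta\|_F\le8M\lambda_1\sqrt s$.*

*Proof.* We have $\|B^*+\Delta\|_{2,1}-\|B^*\|_{2,1}\ge\|\Delta\|_{2,1}-2\|\Delta_T\|_{2,1}$. With the subgradient inequality, this gives
$$F(B^*+\Delta)-F(B^*)\ge\tfrac12\langle\Delta,\widehat\Sigma\Delta\rangle+\eta\lambda_1\|\Delta\|_{2,1}-2\lambda_1\sqrt s\|\Delta\|_F.$$
If the left side is nonpositive, then (S1.2) holds, and the bound on $\|\Delta\|_F$ follows. In particular, the set $\{F\le F(B^*)\}$ is compact. □

## S2 Proof of Theorem 1

Put $\Sigma_1=\beta^\top\Sigma\beta$, $\widehat\Sigma_1=\beta^\top\widehat\Sigma\beta$, $A=\beta^\top\widehat U$ and $Z_0=(I-\Sigma\beta\Sigma_1^{-1}\beta^\top)Z$. Then
$$\widehat U=\Sigma\beta\Sigma_1^{-1}A+Z_0,\qquad\beta^\top Z_0=0.\tag{S2.1}$$
The matrices $A$, $Z_0$ and $\widehat\Sigma$ are independent. The columns of $Z_0$ are independent Gaussian vectors with covariance at most $\Sigma/n$. Let $V\in\mathbb R^{m\times d}$ be an orthonormal basis of the row space of $A$. Write
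$$\varepsilon^2=(d+\log p)/n,\qquad\varepsilon_0^2=\{K+s(d+\log p)\}/n.$$
By the choice of $c$, we may take $\varepsilon_0$ as small as needed. Let $H$ be the event on which the following hold.

(H1) $|\langle\Delta,(\widehat\Sigma-\Sigma)\Delta\rangle|\le C\varepsilon_0(\|\Delta\|_F^2+\|\Delta\|_{2,1}^2/s)$ for all $\Delta$ with $p$ rows.

(H2) $\|(\widehat\Sigma-\Sigma)\beta\|_{2,\infty}+\|\widehat\Sigma_1-\Sigma_1\|+\|Z_0V\|_{2,\infty}\le C\varepsilon$.

(H3) $\|\beta^\top Z\|\le C\sqrt{(K+\log p)/n}$.

(H4) $\|\Omega\|+\|\Omega^{-1}\|\le C$ and $\|\Omega^{-1/2}Z_0\|\le\tau+C\varepsilon_0$.

The proof has three parts. Parts I and II are deterministic on $H$, and Part III bounds its probability. Absorbing noise into a nuclear norm subgradient is a standard device (Koltchinskii, Lounici and Tsybakov 2011, Doan and Vavasis 2013). Here we apply it at a shrunken, data-dependent matrix whose column space is exactly $\mathcal S$.

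### Part I: The comparison matrix

**Lemma 4.** *On $H$, there is a matrix $B^*$ with column space $\mathcal S$, row space $\mathrm{span}(V)$ and $\sigma_d(B^*)\ge\sigma/C$, for which the decomposition in Lemma 3 holds with $\|E\|_{2,\infty}\le C\sigma\varepsilon$.*

*Proof.* In case (a), $\Sigma\beta=\beta\Sigma_1$, so $\widehat U=\beta A+Z_0$. By (H3), $\sigma_d(A)\ge\lambda_2+\delta\sigma/2$ and $\|A\|\le C\sigma$. Let $\Theta^*\in\mathbb R^{d\times m}$ minimize
$$\tfrac12\langle\Theta,\Sigma_1\Theta\rangle-\langle A,\Theta\rangle+\lambda_2\|\Theta\|_\star.$$
Then $A=\Sigma_1\Theta^*+\lambda_2W^*$ for a subgradient $W^*$. Hence $\sigma_d(\Theta^*)\ge\delta\sigma/(2M)$ and $\|\Theta^*\|\le C\sigma$. Since $\Theta^*$ has full row rank, $W^*$ is its polar factor, and $\Theta^*$ has the same row space as $A$. Take
$$B^*=\beta\Theta^*,\qquad\Xi=\lambda_2\beta W^*+Z_0(I-VV^\top),\qquad E=Z_0VV^\top-(\widehat\Sigma-\Sigma)\beta\Theta^*.$$
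By (H4), $\|Z_0\|\le\lambda_2$, so $\Xi$ is a subgradient by (S1.1). The bound on $E$ follows from (H2).

In case (b), $\Sigma_1^{-1/2}\beta^\top U$ and $\Sigma^{-1/2}U$ have the same nonzero singular values. After rotating the basis $V$, write the singular value decomposition $\widehat\Sigma_1^{-1/2}A=O\Lambda V^\top$. By (H2) and (H3), the diagonal entries of $\Lambda$ are at least $\lambda_2+\delta\sigma/2$. The matrix $\Gamma=\widehat\Sigma^{1/2}\beta\widehat\Sigma_1^{-1/2}O$ has orthonormal columns. Take
$$B^*=\widehat\Sigma^{-1/2}\Gamma(\Lambda-\lambda_2I)V^\top,\qquad\Xi=\widehat\Sigma^{1/2}\{\lambda_2\Gamma V^\top+\widehat\Sigma^{-1/2}Z_0(I-VV^\top)\}.$$
By (S2.1), $\Gamma^\top\widehat\Sigma^{-1/2}Z_0=0$. Thus $\Xi$ is a subgradient by (H4) and (S1.1). The remainder is
$$E=Z_0VV^\top+\{\Sigma\beta(\Sigma_1^{-1}-\widehat\Sigma_1^{-1})-(\widehat\Sigma-\Sigma)\beta\widehat\Sigma_1^{-1}\}A,$$
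and (H2) bounds its rows by $C\sigma\varepsilon$. □

### Part II: The rank and the subspace error

Choose $C_0$ so that $\|E\|_{2,\infty}\le\lambda_1/2$. By (H1), Lemma 3 applies with $\eta=1/2$ and gives
$$\|\Delta\|_F\le C\sigma\sqrt s\,\varepsilon\le C\sigma\varepsilon_0,\qquad\Delta=\widehat B-B^*.\tag{S2.2}$$
Weyl's inequality then gives $\sigma_d(\widehat B)\ge\sigma/C$.

Suppose that $\Omega^{1/2}\widehat B$ has a $(d+1)$th singular value $t'>0$, with left and right singular vectors $a'$ and $b'$. Replace $\widehat B$ by $\widehat B(I-b'b'^\top)$. The quadratic term and the group penalty do not increase, and the other two terms change by $t'(a'^\top\Omega^{-1/2}\widehat Ub'-\lambda_2)$. Optimality therefore implies $\|\Omega^{-1/2}\widehat Ub'\|\ge\lambda_2$.

On the other hand, Weyl's inequality gives $t'\le C\|\Delta\|$. Hence $\|B^*b'\|\le C\|\Delta\|$ and $\|V^\top b'\|\le C\varepsilon_0$. By (S2.1) and (H4),
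$$\|\Omega^{-1/2}\widehat Ub'\|\le\tau+C\sigma\varepsilon_0<\lambda_2.$$
This contradiction shows that $\widehat B$ has rank $d$.

Finally, $(I-\widehat\beta\widehat\beta^\top)\widehat B=0$, so
$$dD^2(\beta,\widehat\beta)=\|(I-\widehat\beta\widehat\beta^\top)\beta\|_F^2\le\|\Delta\|_F^2/\sigma_d^2(B^*)\le Cs\varepsilon^2.$$

### Part III: High-probability result

Each bound below fails with probability at most $C/p$.

Apply Lemma 2(iii), with a union bound over supports and $1/4$-nets. This gives $|x^\top(\widehat\Sigma-\Sigma)y|\le C\varepsilon_0$ for all $s$-sparse unit vectors $x,y$. Split a general $x$ into blocks of $s$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt s$, which proves (H1) for vectors. For a matrix, take $x=\Delta\xi$ with $\xi$ standard Gaussian and average over $\xi$. Minkowski's inequality gives $\mathrm E\|\Delta\xi\|_1^2\le\|\Delta\|_{2,1}^2$, and (H1) follows.

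The first two terms in (H2) are bounded by Lemma 2(iii), a $1/4$-net of the unit sphere of $\mathcal S$, and a union bound over rows. Given $A$, each row of $Z_0V$ is Gaussian with covariance at most $MI_d/n$. Lemma 2(i) therefore bounds the third term. It also gives (H3), and (H4) in case (a).

In case (b), Lemma 2(i) bounds $\|\widehat\Sigma\|$ and $\|\widehat\Sigma^{-1}\|$. Each diagonal entry of $\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}$ is distributed as $N/\chi^2_{N-p+1}$. A union bound gives $\mathrm{tr}(\widehat\Sigma^{-1}\Sigma)/n\le(1+C\varepsilon_0)\tau^2$. Since $\tau^2\le M$, applying Lemma 2(i) conditionally on $\widehat\Sigma$ proves (H4). □

## S3 Proof of Corollary 1

The nonzero singular values of $\Omega^{1/2}\widehat B$ and $\Omega^{1/2}B^*$ are at least $\sigma/C$. On both matrices, adding $\lambda_2$ to them amounts to applying $\varphi(x)=x+\lambda_2\min(1,Cx/\sigma)$ to all singular values. The odd extension of $\varphi$ has a bounded Lipschitz constant. For symmetric matrices $P,P'$ with eigenpairs $(x_i,e_i)$ and $(x_j',e_j')$,
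$$\|\varphi(P)-\varphi(P')\|_F^2=\sum_{i,j}\{\varphi(x_i)-\varphi(x_j')\}^2(e_i^\top e_j')^2\le C\|P-P'\|_F^2.$$
The correction maps $B^*$ to $\beta\Omega_1^{-1}A$, where $\Omega_1=\beta^\top\Omega\beta$. Applying the inequality to symmetric dilations gives $\|\widetilde B-\beta\Omega_1^{-1}A\|_F\le C\|\Delta\|_F$.

Since $B=\beta\Sigma_1^{-1}\beta^\top U$, (H2) and (H3) give
$$\|\beta\Omega_1^{-1}A-B\|_F^2\le Cd\{\sigma^2\varepsilon^2+(K+\log p)/n\}.$$
The result follows from (S2.2) and $d\le s$. □

## S4 Proof of the upper bound in Theorem 3

From now on, (A3) holds. Let $\widehat B=\sum_kt_ka_kb_k^\top$ be a compact singular value decomposition of a nonzero minimizer. Write $(t,a,b)=(t_1,a_1,b_1)$, with signs chosen so that $a^\top u\ge0$. Put $r_j=\|\widehat B_j\|$, $h=(I-uu^\top)a$ and $D=\|h\|=D(u,a)$. The optimality condition is
$$\widehat U=\widehat\Sigma\widehat B+\lambda_1G+\lambda_2W.\tag{S4.1}$$
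Here $\|G\|_{2,\infty}\le1$, $G_j=\widehat B_j/r_j$ if $r_j>0$, $\|W\|\le1$ and $Wb_k=a_k$. In particular, $a_j(Gb)_j\ge0$ for every $j$. We write $\lambda_1=\alpha\sqrt{K/n}$.

Fix constants $0\le\lambda_2<\min(\sigma,\sqrt\gamma)$ and $\alpha>1-\lambda_2/\sqrt\gamma$. Choose $\theta\in[0,1]$ such that $\theta>1-\alpha$ and either $\theta=0$ or $\theta\sqrt\gamma<\lambda_2$. With probability tending to one, $H$ holds and $\|Z_0\|_{2,\infty}\le\{1+o(1)\}\sqrt{K/n}$. Take
$$B^*=(\|A\|-\lambda_2)uV^\top,\qquad V=A^\top/\|A\|,\qquad\Xi=\lambda_2uV^\top+\theta Z_0(I-VV^\top).$$
Then $\|A\|\to\sigma$, the matrix $\Xi$ is a subgradient, and
$$E=(1-\theta)Z_0(I-VV^\top)+Z_0VV^\top-(\widehat\Sigma-I)B^*.$$
Since $\log p=o(K)$, we have $\|E\|_{2,\infty}\le\{1-\theta+o(1)\}\sqrt{K/n}$. Thus Lemma 3 applies with a fixed $\eta>0$. With $\zeta=\lambda_1\sqrt s\to0$, it gives $\|\Delta\|_F\le C\zeta$ and $\|\Delta\|_{2,1}\le C\zeta\sqrt s$.

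It follows that $t+\lambda_2\to\sigma$ and $\|b-V\|\to0$. Since $h=(I-uu^\top)\Delta b/t$, we also have $D\le C\zeta$ and $\|h\|_1\le C\zeta\sqrt s$. Multiplying (S4.1) by $h^\top$ and $b$ gives
$$h^\top Z_0b=th^\top\widehat\Sigma a+\lambda_1h^\top Gb+\lambda_2D^2.$$
The left side is $o(\zeta^2)$, because
$$\|Z_0b\|_\infty\le\|Z_0V\|_\infty+\|Z_0\|_{2,\infty}\|b-V\|=o(\lambda_1).$$
By (H1) and (H2), $h^\top\widehat\Sigma a=D^2+o(\zeta^2)$. Since $h_j=a_j$ outside $T$, we have $h^\top Gb\ge-\sqrt sD$. Therefore $\sigma D^2\le\zeta D+o(\zeta^2)$, and
$$D\le\{1+o(1)\}\frac{\alpha}{\sigma}\sqrt{\frac{sK}{n}}.$$
For $D_{\rm grp}$, take $\lambda_2=0$ and let $\alpha\downarrow1$. For $D_{\rm both}$, let $\lambda_2\uparrow\min(\sigma,\sqrt\gamma)$ and $\alpha\downarrow(1-\sigma/\sqrt\gamma)_+$. □

## S5 Proof of the lower bounds in Theorems 2 and 3

Let $u=u^\rho$, $T=\{1,\ldots,s\}$ and $T_0=T\setminus\{1\}$. Let $w$ have first entry $-\rho$, entries $\sqrt{(1-\rho^2)/(s-1)}$ on $T_0$, and zeros elsewhere. It is a unit vector orthogonal to $u$.

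Part IV constructs events $\mathcal E_n$ whose probabilities tend to one. On these events, for all large $n$, the following three properties hold, together with properties (E4) and (E5) stated below.

(E1) $\|Z\|+\|\mathbb X\|\le C$, $\ \|Z\|_F^2=\{\gamma+o(1)\}K$, $\ \|Z_T\|+\|\widehat\Sigma_{TT}-I\|=o(1)$, and
$$\|Z\|_{2,\infty}+\|Z^\top w\|+|w^\top\widehat\Sigma u|\le C\sqrt{K/n}.$$

(E2) For some $\delta_0>0$, $\|\mathbb Xx\|\ge\|x\|/2$ for all $x$ with at most $\delta_0p$ nonzero entries.

(E3) For each fixed $\delta>0$, there is $c_\delta>0$ such that $\|(Zb-t\widehat\Sigma u)_J\|\ge c_\delta$ for all unit $b$, all real $t$, and all $J\subset T^c$ with $|J|\ge\delta p$.

**Lemma 5.** *Along any subsequence, choose outcomes in $\mathcal E_n$, tuning parameters and nonzero minimizers such that $D\to0$. Then the following hold.*

*(i) Eventually $\lambda_1>0$. Moreover, $\lambda_2\le\sigma+o(1)$ and $\alpha+\lambda_2/\sqrt\gamma\ge1-o(1)$.*

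*(ii) If $\liminf\alpha>0$, then $sK/n\to0$ and $\lambda_1\to0$.*

*(iii) If $\liminf\alpha>0$, then $D\ge\{1-o(1)\}\sqrt{1-\rho^2}\,\lambda_1\sqrt s/\sigma$.*

The lemma implies all the lower bounds. If one of them failed, we could choose such a subsequence violating it. For $D_{\rm nuc}$, this contradicts $\lambda_1>0$. For $D_{\rm both}$ with $\sigma^2<\gamma$, part (i) gives $\alpha\ge1-\sigma/\sqrt\gamma-o(1)$, and part (iii) yields the contradiction. If $\lambda_2\le\lambda_1$, then either $\alpha\ge1$ or $\lambda_2\le\sqrt{K/n}$. In both cases $\alpha\ge1-o(1)$, and part (iii) applies again.

Parts I–III prove the three statements in order. All limits are along the chosen subsequence.

### Part I: Constraints on the tuning parameters

Multiplying (S4.1) by $a^\top$ and $b$ gives $ta^\top\widehat\Sigma a+\lambda_2\le a^\top\widehat Ub$. The first row of (S4.1) gives $\|\widehat U_1\|\le Ct+\lambda_1+\lambda_2$. By (E1) and $\|a-u\|\to0$, these imply
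$$t+\lambda_2\le\sigma+o(1),\qquad t+\lambda_1+\lambda_2\ge c.\tag{S5.1}$$

Put $y=(Zb-t\widehat\Sigma u)_{T^c}$. By (S4.1), $\|\lambda_1(Gb)_{T^c}-y\|\le CD$. Hence $\lambda_1=0$ would contradict (E3). We may therefore define
$$q_j=\frac{r_j}{r_j+\lambda_1t},\qquad Q=\mathrm{diag}(q_1,\ldots,q_p).$$
Checking each row shows that
$$\widehat B/t=Q(\widehat B/t+\lambda_1G).\tag{S5.2}$$
Multiply by $b$ and restrict to $T^c$. This gives $\sum_{j\notin T}q_j^2y_j^2\le CD^2\to0$. For each fixed $\delta>0$, (E3) then shows that eventually fewer than $\delta p$ indices $j\notin T$ have $q_j\ge\delta$. Consequently,
$$\sum_jq_j=o(p).\tag{S5.3}$$

For the last claim of (i), we may assume $\alpha\le1$. The set $J=\{j:q_j>1/2\}$ has $o(p)$ elements, and $r_j\le2\lambda_1tq_j$ outside $J$. Hence
$$\|\widehat B\|_{2,1}\le2\lambda_1t\sum_jq_j+t\sqrt{|J|K}=o(\sqrt{pK}).$$
By (S4.1) and (E1),
$$\langle\widehat B,\widehat\Sigma\widehat B\rangle\le\langle\widehat U,\widehat B\rangle\le\sigma t+\|Z\|_{2,\infty}\|\widehat B\|_{2,1}=o(K).$$
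Thus $\|\widehat\Sigma\widehat B\|_F=o(\sqrt K)$. Taking Frobenius norms in (S4.1) now yields
$$\{1-o(1)\}\sqrt{\gamma K}\le\lambda_1\sqrt p+\lambda_2\sqrt K,$$
which proves (i).

### Part II: The relevant rows of the estimator

For general $t,\ell\ge0$ and $q\in[0,1]^p$, consider the principal submatrix of $t\widehat\Sigma+(\ell-1)I+Q^{-1}$ on $\{j:q_j>0\}$. Let $R(t,\ell,q)$ be its inverse, extended by zeros. For $L\ge1$, let $\mathcal R_{L,\delta}$ contain these matrices for all parameters such that $t,\ell\le2\sigma$, $\sum_jq_j\le\delta p$, and the submatrix has smallest eigenvalue at least $1/L$. Write $R_\omega=R(I+\omega R)^{-1}$. The next property is as follows.

(E4) For each fixed $L$, simultaneously for all $1/p\le\delta\le1$,
$$\Psi_{L,\delta}:=\int_0^\infty\sup_{R\in\mathcal R_{L,\delta}}\|(R_\omega^2Z)_T\|_F\,d\omega\le C_L(\sqrt{sK/n}+\delta^{1/4}).$$

We first show that $R=R(t,\lambda_2,q)$ belongs to $\mathcal R_{L,\delta}$ with $L$ fixed and $\delta\to0$. Let $x$ be a unit vector supported on $\{j:q_j>0\}$, and let $J=\{j:q_j>1/2\}$. By (E2) and (S5.3),
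$$1\le\|x_J\|+\|x_{J^c}\|\le2\|\mathbb Xx\|+C\|x_{J^c}\|.$$
The quadratic form of the submatrix at $x$ is therefore at least $t\|\mathbb Xx\|^2+\|x_{J^c}\|^2\ge c\min(t,1)$. It is also at least $\lambda_1+\lambda_2$, because $q_j^{-1}-1=\lambda_1t/r_j\ge\lambda_1$. The claim follows from (S5.1) and (S5.3).

Put $\omega_k=\lambda_2(t/t_k-1)\geq0$ and $\nu_k=\sigma v^\top b_k$, so that $\sum_k\nu_k^2\le\sigma^2$. Multiply (S4.1) by $b_k$ and solve on the nonzero rows of $\widehat B$. This gives
$$\widehat Bb_k/t=\nu_kR_{\omega_k}u+R_{\omega_k}Zb_k.\tag{S5.4}$$
Since $R_{\omega_k}=\int_{\omega_k}^\infty R_\omega^2\,d\omega$ and the $b_k$ are orthonormal, Minkowski's inequality and (E4) give
$$\psi:=\Big\{\sum_k\|(R_{\omega_k}Zb_k)_T\|^2\Big\}^{1/2}\le C\sqrt{sK/n}+o(1).\tag{S5.5}$$
In particular, $\|\widehat B_T\|_F/t\le\sigma L+\psi\le C(1+\sqrt{sK/n})$.

All but $o(s)$ indices in $T_0$ satisfy $a_j\ge u_j/2$. At least three quarters of the indices in $T_0$ satisfy $r_j\le2\|\widehat B_T\|_F/\sqrt{s-1}$. When both hold, $(Gb)_j=ta_j/r_j\ge\rho t/(4\|\widehat B_T\|_F)$. Therefore
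$$\|(Gb)_T\|\ge\frac{c\sqrt s}{1+\sqrt{sK/n}}\to\infty.\tag{S5.6}$$

On the other hand, (S4.1) and (E1) give
$$\|\lambda_1(Gb)_T-(\nu_1-t-\lambda_2)u_T\|\to0.$$
The first coordinate shows that $|\nu_1-t-\lambda_2|\le2\lambda_1+o(1)$. Hence $\lambda_1\|(Gb)_T\|\le2\lambda_1+o(1)$. By (S5.6), this forces $\lambda_1\to0$ and
$$\frac{\alpha\sqrt{sK/n}}{1+\sqrt{sK/n}}\to0.$$
This proves (ii).

### Part III: The exact shrinkage bias

Now $\psi\to0$. Since $\sum_{k\ge2}(u^\top\widehat Bb_k/t)^2\le D^2$, equations (S5.4) and (S5.5) give
$$\sum_{k\ge2}\nu_k^2(u^\top R_{\omega_k}u)^2\le(D+\psi)^2.$$
Also $\|R_{\omega_k}u\|^2\le Lu^\top R_{\omega_k}u$. By the Cauchy–Schwarz inequality,
$$\sum_{k\ge2}\nu_k^2\|R_{\omega_k}u\|^2\le L\sigma(D+\psi)\to0.$$
Using (S5.4) for $k\ge2$, and $\widehat Bb/t=a$, we conclude that
$$\|\widehat B_T/t-u_Tb^\top\|_F\to0.\tag{S5.7}$$

For $j\in T_0$, we have $1-(Gb)_j\le2\|\widehat B_j/t-u_jb\|^2/u_j^2$. This is immediate if $r_j=0$. Otherwise it follows from $1-(Gb)_j=\|G_j-b\|^2/2$ and $\|G_j-b\|\le2\|\widehat B_j/t-u_jb\|/u_j$. Summing over $T_0$ and using (S5.7),
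$$w^\top Gb\ge\{1-o(1)\}\sqrt{(1-\rho^2)s}.\tag{S5.8}$$

It remains to show that the irrelevant variables cannot offset this bias through their sample correlation with the relevant ones. We isolate one direction of the data, in the spirit of the leave-one-out method of El Karoui et al. (2013). We compare optimal values, so strong convexity is not needed.

Put $e=\mathbb Xw/\|\mathbb Xw\|$, $f=\mathbb X^\top e$ and $\mathbb X_0=(I-ee^\top)\mathbb X$. Then
$$\widehat\Sigma=\mathbb X_0^\top\mathbb X_0+ff^\top,\qquad\widehat\Sigma w=\|\mathbb Xw\|f.$$
Let $g$ equal $f$ on $T^c$ and zero on $T$. By (E1), $\|\mathbb Xw\|\to1$ and $\|f-g-w\|\to0$.

For general parameters $\|z\|\le1$, $\|b\|=1$, $\lambda_1,\lambda_2\in[0,2\sigma]$, $r\in[n^{-1/2},1]$ and $|\eta|\le1$, define
$$\Phi(\eta)=\max_\Theta\Big\{\langle\widehat U-fz^\top+\eta gb^\top,\Theta\rangle-\tfrac12\|\mathbb X_0\Theta\|_F^2-\lambda_1\|\Theta\|_{2,1}-\lambda_2\|\Theta\|_\star\Big\}.$$
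The maximum is over $\|\Theta\|\le2\sigma$ and $\|(\Theta b)_{T^c}\|\le r$. The last property is as follows.

(E5) $\sum_jg_j^4\le C/n$ and, simultaneously for all these parameters,
$$\Phi(\eta)-\Phi(0)\le Cr\big\{|\eta|(|\eta|+\|z\|)+\sqrt{K\log n/n}\big\}.$$

We apply this with $z=\widehat B^\top f$ and $r=\max(2\sigma D,n^{-1/2})$. First we check that $\|z\|\to0$. By (S5.7), $\|\widehat B^\top(f-g)\|\to0$. By (S4.1), $\|\lambda_1G\|\le C$. Hence (S5.2), (S5.3) and (E5) give
$$\|\widehat B^\top g\|^2\le C\|Qg\|^2\le C\Big(\sum_jq_j\Big)^{1/2}\Big(\sum_jg_j^4\Big)^{1/2}\to0.$$

The matrix $\widehat B$ is feasible. It attains $\Phi(0)$, because (S4.1) is also the optimality condition for this concave objective. Therefore $\eta tg^\top a\le\Phi(\eta)-\Phi(0)$. Taking $\eta=\pm(K\log n/n)^{1/4}$ in (E5) yields
$$t|g^\top a|=o(D+n^{-1/2}).\tag{S5.9}$$

Finally, multiply (S4.1) by $w^\top$ and $b$. Since $a=(u^\top a)u+h$ and $g^\top h=g^\top a$,
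$$\lambda_1w^\top Gb=w^\top Zb-t(u^\top a)w^\top\widehat\Sigma u-t\|\mathbb Xw\|\{(f-g)^\top h+g^\top a\}-\lambda_2w^\top h.$$
By (E1), (S5.1) and (S5.9), the right side is at most $\{\sigma+o(1)\}D+C\sqrt{K/n}$. Since $\sqrt{K/n}=o(\lambda_1\sqrt s)$, comparison with (S5.8) proves (iii).

### Part IV: High-probability result

It suffices to prove each property with probability tending to one, with $\delta$ fixed in (E3) and $L$ fixed in (E4). A diagonal choice over integer values of $1/\delta$ and $L$ then defines $\mathcal E_n$.

*Proof of (E1) and (E2).* Property (E1) follows from Lemma 2 and the law of large numbers. For (E2), Lemma 2(i) bounds the failure probability on a fixed set of $\lfloor\delta_0p\rfloor$ columns by $e^{-N/32}$, provided $\delta_0p\le N/16$. For small $\delta_0$, there are at most $e^{N/64}$ such sets. □

*Proof of (E3).* The $(p-s)\times K$ matrix
$$\Gamma=\big[Z_{T^c},\ \sqrt{N/n}\,(\widehat\Sigma u)_{T^c}/\|\mathbb Xu\|\big]$$
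has independent $N(0,1/n)$ entries. Each vector $(Zb-t\widehat\Sigma u)_{T^c}$ equals $\Gamma x$ for some $\|x\|\ge1$.

Fix a unit $x$. Each entry of $\Gamma x$ has absolute value below $\delta/(4\sqrt n)$ with probability at most $\delta/5$. By Hoeffding's inequality, fewer than $\delta p/2$ entries do so, except with probability $e^{-\delta^2p/6}$. In that case, $\|(\Gamma x)_J\|\ge2c_\delta$ for all $|J|\ge\delta p$, for a suitable $c_\delta>0$.

With probability tending to one, $\|\Gamma\|\le C$. A net of the unit sphere with mesh $c_\delta/C$ has $e^{O(K)}=e^{o(p)}$ points, so a union bound finishes the proof. □

*Proof of (E4).* Condition on $\widehat\Sigma$, with $\|\widehat\Sigma\|\le C$. Constants may depend on $L$. Put $P=t\widehat\Sigma+(\ell-1)I$. The definition of $R$ gives $R=Q(I-PR)=(I-RP)Q$. For two members of $\mathcal R_{L,\delta}$, it follows that
$$R-R'=(I-RP)(Q-Q')(I-P'R')-R(P-P')R'.$$
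Thus $\|R-R'\|\le C\vartheta$, where $\vartheta=\|(t,\ell,q)-(t',\ell',q')\|_\infty$. Moreover, $\|R_\omega\|\le L/(1+\omega)$ and
$$R_\omega-R_\omega'=(I+\omega R)^{-1}(R-R')(I+\omega R')^{-1}.$$
Hence $\|R_\omega-R'_\omega\|\le C\min\{\vartheta,(1+\omega)^{-1}\}$, and
$$\|R_\omega^2-R_\omega'^2\|\le C(1+\omega)^{-3/2}\vartheta^{1/2}.$$

Consider the Gaussian process $\sqrt n(1+\omega)^{3/2}\langle(R_\omega^2Z)_T,\Theta\rangle$, indexed by $R\in\mathcal R_{L,\delta}$ and $\Theta\in\mathbb R^{s\times m}$ with $\|\Theta\|_F\le1$. Its canonical metric is at most $C(\|\Theta-\Theta'\|_F+\vartheta^{1/2})$.

To cover the vectors $q$, round their entries down to multiples of $r^2$, where $0<r\le1$. With $k=\lfloor\delta p/r^2\rfloor$, the number of possible results is at most
$$\binom{p+k}{k}=\sum_i\binom pi\binom ki\le\sum_i\frac{(pk)^i}{(i!)^2}\le e^{2\sqrt{pk}}.$$
The logarithm of the covering number at radius $Cr$ is therefore at most $CsK\log(C/r)+2p\sqrt\delta/r$. Lemma 2(iv), followed by integration over $\omega$, gives
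$$\mathrm E\Psi_{L,\delta}\le C(\sqrt{sK/n}+\delta^{1/4}).$$

The variable $\Psi_{L,\delta}$ is $L^2$-Lipschitz in $Z$ for the Frobenius norm. By Lemma 2(ii), it exceeds its mean by $p^{-1/4}$ with probability at most $2e^{-c\sqrt n}$. A union bound over $\delta=1/p,2/p,\ldots,1$, and monotonicity in $\delta$, prove (E4). □

*Proof of (E5).* The vector $g_{T^c}$ is $N(0,I/N)$. It is independent of $Z$, of $\mathbb X_0$, and of the columns of $\mathbb X$ in $T$. The bound on $\sum_jg_j^4$ follows from the law of large numbers.

Fix the parameters of $\Phi$, and put $z_\perp=(I-bb^\top)z$. Condition on $Z_T$, $\mathbb X_0$, the columns of $\mathbb X$ in $T$, and
$$Z_\perp=(Z-gz^\top)_{T^c}(I-bb^\top).$$
Then $\Phi(\eta)=\phi(\xi_\eta)$, where $\phi$ is an $r$-Lipschitz function that does not depend on $\eta$, and
$$\xi_\eta=(Zb)_{T^c}+(\eta-z^\top b)g_{T^c}.$$
Conditionally, $g_{T^c}$ is $N(\bar g,\varsigma^2I)$, where
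$$\varsigma^2=(N+n\|z_\perp\|^2)^{-1},\qquad\bar g=-n\varsigma^2Z_\perp z_\perp.$$
The vector $(Zb)_{T^c}$ remains an independent $N(0,I/n)$ vector. So $\xi_\eta$ is Gaussian, with mean $(\eta-z^\top b)\bar g$ and covariance $\{n^{-1}+(\eta-z^\top b)^2\varsigma^2\}I$.

Suppose that $\|Z_\perp\|\le C$, which holds for all parameters on (E1). The means of $\xi_\eta$ and $\xi_0$ differ in norm by at most $C|\eta|\|z\|$. Their coordinate standard deviations differ by at most $C|\eta|(|\eta|+\|z\|)/\sqrt n$. Couple the two laws through one standard Gaussian vector. Since $p\le Cn$, the conditional means of $\Phi(\eta)$ and $\Phi(0)$ differ by at most $Cr|\eta|(|\eta|+\|z\|)$.

By Lemma 2(ii), each of these two variables is within $C'r\sqrt{K\log n/n}$ of its conditional mean, except with probability $2\exp(-cC'^2K\log n)$. An $n^{-3}$-net of the parameter set has at most $\exp(CK\log n)$ points. For large $C'$, the required inequality therefore holds on the net with probability tending to one.

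It remains to pass from the net to all parameters. If $\Theta$ is feasible at one parameter value, then $(1-Cn^{-5/2})\Theta$ is feasible at every value within distance $n^{-3}$, because $r\ge n^{-1/2}$. On (E1), the objective is $Cn$-Lipschitz in the parameters and in this scaling factor. Thus $\Phi$ changes by at most $Cn^{-3/2}$, which is of smaller order than $r\sqrt{K\log n/n}$. □
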